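# Attack-Invariant State Estimation against Sparse Integrity Attack: An Integral Test for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A secure state estimator keeps bounded the change that $p$ compromised sensors out of $m$ can cause in its output. We ask whether this change can be exactly zero, for all attacks and all time. The system is linear, time-invariant, Gaussian, $2p$-sparse detectable and not asymptotically stable. Its measurement noise is nonsingular, and its process noise excites every unstable mode. For a nondecreasing bound $M_k$ on the root mean square error, the answer is decided by the series $\sum_k M_k^{-\kappa}$. Here $\kappa=1$ if the spectral radius exceeds one. Otherwise $\kappa=(2r+2)/(2r-1)$, where $r$ is the size of the largest Jordan block on the unit circle. If the series converges, an estimator with error $O(M_k)$ can be made unaffected by every attack, forever, with probability arbitrarily close to one. If it diverges, every estimator with error $O(M_k)$ is almost surely changed infinitely often by one of $m$ fixed single-sensor attacks. For a large constant error bound, we determine up to constant factors the least mean square change and the least probability of any change over a long horizon. The same series governs output feedback for stabilizable plants.

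**Keywords:** secure estimation, sparse integrity attack, sparse detectability, replicability, integral test

## 1 Introduction

An attacker who controls a few sensors of a cyber-physical system need not make the state estimate diverge in order to do harm. A small change can flip a threshold decision or carry a covert message through the actuators. It can also split replicated controllers, if the compromised sensors report different values to different replicas. These effects disappear if the estimate does not depend on the attack at all.

The conditions under which attacks can be tolerated are well understood; see [2] for a recent survey. Without noise, the state can be reconstructed under $p$ compromised sensors exactly when the system is $2p$-sparse observable [3, 4]. With noise, the condition for bounded error is $2p$-sparse detectability [5]. Estimators have been built by searching over sensor subsets [4, 5, 6], by convex optimization [7, 8], and by taking medians of local estimates [9]. Li and Mo [1] reach the detectability limit efficiently when the unstable dynamics are non-derogatory. They measure security by the difference $q_k$ between the outputs of one estimator with and without the attack, and bound it in mean square. They also show that, without attack, their estimate equals the Kalman estimate with a tunable probability. For norm-bounded perturbations and linear filters, a trade-off between accuracy and robustness is studied in [10].

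These noisy guarantees all leave the attacker some influence. We combine the two notions in [1] and ask for exact coincidence *under* attack: **how much accuracy does it cost to have $q_k=0$?** To our knowledge, this question has not been studied.

The closest work is on replicable algorithms, which return the same output on two independent samples. Impagliazzo et al. [11] obtain replicability by rounding to a randomly shifted grid. They prove a lower bound for a single decision by following the typical output along a path of distributions. Ahmadi et al. [12], building on [13], combine rounding with block updates to replicate a whole action sequence in online learning over a finite horizon. The qualitative obstruction to discrete decisions from continuous data is Lamport's Buridan principle [14]. We use all of these ideas. What is new here is the sharp rate at which unstable dynamics force fresh decisions, and the resulting infinite-horizon dichotomy.

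Our results hold for $2p$-sparse detectable systems with $\rho(A)\ge1$, under the usual noise assumptions of Kalman filtering. The exponents $\alpha$ and $\kappa$ are given in (2).

- An estimator with error $O(M_k)$, for nondecreasing $M_k$, can be permanently unaffected by attacks with positive probability if and only if $\sum_kM_k^{-\kappa}<\infty$. The same holds for output feedback when $(A,B)$ is stabilizable.
- For a large constant error bound $M$, the least probability that the estimate can be changed within $N$ steps is of order $\min\{1,NM^{-\kappa}\}$, once $N$ is too long for the estimator to ignore its data.
- For a large constant error bound $M$, the least mean square of $q_k$ is of order $M^{-\alpha}$. It can thus be made arbitrarily small if and only if $\rho(A)=1$.

The lower bounds cover all estimators, including nonlinear and randomized ones. In the non-derogatory setting of [1], the matching estimator needs no search over sensor subsets.

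*Organization:* Section 2 formulates the problem and recalls two known tools. Section 3 gives the estimator and the fundamental limits, Section 4 illustrates them, and Section 5 concludes. Longer proofs are in the appendices.

*Notations:* $X'$ is the conjugate transpose, $\rho(\cdot)$ the spectral radius, and $[\xi]_1$ the first entry of $\xi$. We write $\|\cdot\|$ for the Euclidean or induced norm, and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. For a set, $|\cdot|$ is cardinality or Lebesgue measure. The relation $a\lesssim b$ means $a\le Kb$ with $K$ depending only on the system and $p$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Eigenvalues with $|\lambda|\ge1$ are called unstable. Probability spaces are complete.

## 2 Problem Formulation and Preliminary Results

### 2.1 Attack-invariant state estimation

Consider the system

$$
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad z(k)=Cx(k)+v(k),\qquad y(k)=z(k)+a(k), \tag{1}
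$$

with $x(k)\in\mathbb R^n$ and $m$ scalar sensors. The variables $x(0)\sim\mathcal N(0,\Sigma)$, $w(k)\sim\mathcal N(0,Q)$ and $v(k)\sim\mathcal N(0,R)$ are mutually independent. The response to a known input can be subtracted, so we set $u=0$ until Corollary 1.

Fix $1\le p<m/2$. Let $\mathcal A_p$ be the set of sequences $a$ that vanish outside some time-invariant set of $p$ sensors.

**Assumption 1.** $R\succ0$, the pair $(A,Q^{1/2})$ is stabilizable, and $\rho(A)\ge1$.

**Assumption 2.** The system is $2p$-sparse detectable: $(A,C)$ remains detectable after any $2p$ rows of $C$ are deleted.

An estimator is a sequence of Borel maps $g_k(y)=g_k(y(0:k))$. It may use a random seed independent of the system. As in [1], define

$$
q_k(a)=g_k(z)-g_k(z+a),
$$

with the same seed in both terms.

**Definition 1 (Manipulation time).** The manipulation time of an estimator is

$$
\tau=\inf\{k:\ q_k(a)\neq0\text{ for some }a\in\mathcal A_p\}.
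$$

On the event $\{\tau=\infty\}$, even an attacker who knows the seed and all future noise cannot alter any estimate. A constant estimator has this property, so accuracy must be required as well.

**Definition 2 (Error bounds).** An estimator has *nominal error* $(M_k)$ if $\|g_k(z)-x(k)\|_{L^2}\le M_k$ for all $k$. It has *worst-case error* $(M_k)$ if

$$
\mathbb E\sup_{a\in\mathcal A_p}\|g_k(z+a)-x(k)\|^2\le M_k^2\quad\text{for all }k .
$$

Our constructions meet the worst-case requirement, while our lower bounds assume only the nominal one. The case $\rho(A)<1$ is excluded because the zero estimator then has bounded error.

When $\rho(A)=1$, let $r$ be the size of the largest Jordan block on the unit circle. Define

$$
\alpha=\begin{cases}0,&\rho(A)>1,\\[2pt] \dfrac{2}{2r-1},&\rho(A)=1,\end{cases}\qquad\qquad \kappa=1+\frac{3\alpha}{2}. \tag{2}
$$

For $\rho(A)=1$ we have $\alpha(r-\frac12)=1$ and $\alpha(r+1)=\kappa$.

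### 2.2 Preliminary Results

Choose complex coordinates in which $A$ is block diagonal, with one Schur stable block and blocks $J=\lambda(I+Z)$. Here $|\lambda|\ge1$ and $Z$ is an upper shift matrix. Let $x^J$ be the part of the state belonging to $J$. A superscript $o$ marks a quantity computed from $z$ instead of $y$.

The next two lemmas are known in substance [1, 4, 5, 9]. We prove them in the form needed here.

**Lemma 1.** *Under Assumption 2, each block $J$ has a family $\mathcal S$ of sensor sets, and causal linear estimates $\xi_S(k)$ that use only the sensors in $S\in\mathcal S$, such that:*

1. *every set of at most $2p$ sensors is disjoint from some $S\in\mathcal S$;*
2. *the errors $\epsilon_S=\xi_S^o-x^J$ satisfy $\|\mathbb E\,\epsilon_S(k)\epsilon_S(l)'\|\lesssim\vartheta^{|k-l|}$ for some $\vartheta\in(0,1)$.*

*If $\lambda$ has geometric multiplicity one, $\mathcal S$ can consist of $2p+1$ singletons.*

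*Proof.* In general, take all sets of $m-2p$ sensors and a Luenberger observer for each. The observer error obeys a stable recursion driven by white noise, which gives property 2.

If $\lambda$ has geometric multiplicity one, the PBH test shows that at least $2p+1$ rows $C_i$ do not annihilate its eigenvector. The unobservable subspace of such a pair $(A,C_i)$ is invariant, so it is the direct sum of its intersections with the generalized eigenspaces. The intersection at $\lambda$ is zero, since otherwise it would contain the eigenvector. Hence $x^J$ is a linear function of the observable part of $(A,C_i)$, and an observer for that part suffices. ∎

For real numbers $(\eta_S)_{S\in\mathcal S}$, define

$$
\Phi(\eta)=\min_{|\mathcal I|=p}\ \max_{S\in\mathcal S,\ S\cap\mathcal I=\varnothing}\eta_S ,
$$

where $\mathcal I$ ranges over sensor sets. For $2p+1$ singletons, $\Phi$ is the median.

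**Lemma 2.** *If each $\eta_S$ is computed from the sensors in $S$, then under every attack in $\mathcal A_p$,*

$$
\min_S\eta_S^o\le\Phi(\eta)\le\max_S\eta_S^o .
$$

*Proof.* Let $\mathcal I_0$ be a set of $p$ sensors supporting the attack. Taking $\mathcal I=\mathcal I_0$ gives the upper bound. For every $\mathcal I$, some $S$ avoids $\mathcal I\cup\mathcal I_0$ and has $\eta_S=\eta_S^o$. This gives the lower bound. ∎

## 3 Attack-Invariant Estimation with Sparse Detectability

### 3.1 Estimation Design

Lemma 2 confines the attacker to an interval. We make this interval short, round to a grid that is unlikely to cut it, and update as rarely as accuracy permits.

Let the seed $U$ be uniform on $[0,1]$, and define

$$
\mathcal R_\Delta(\eta)=\Delta\big(\lfloor\eta/\Delta+U\rfloor-U\big).
$$

This map moves each point by at most $\Delta$. It is nonconstant on a given interval of length $L$ with probability at most $L/\Delta$.

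We apply $\Phi$ and $\mathcal R_\Delta$ separately to the real and imaginary parts of each coordinate. The stable block is estimated by zero. The final estimate is obtained by returning to the original coordinates and taking the real part. Let $(M_k)$ be nondecreasing, and let $K_0$ be a large constant.

**Case $\rho(A)>1$.** At each time, set

$$
\hat x^J(k)=\mathcal R_{\Delta_k}\big(\Phi(\xi(k))\big),\qquad\Delta_k=M_k/K_0. \tag{3}
$$

**Case $\rho(A)=1$.** Put $T(k)=\lfloor(M_k/K_0)^\alpha\rfloor$, and define update times by

$$
k_0=T(0),\qquad T_j=\min\{T(k_j),k_j\},\qquad k_{j+1}=k_j+T_j .
$$

The estimate is zero before $k_0$. At an update time $k=k_j$, write $T=T_j$. For a block $J$ of size $d$, let

$$
D=\operatorname{diag}(1,T,\dots,T^{d-1}),\qquad \phi_t=[1\ 0\ \cdots\ 0]\,J^{-t}D^{-1}.
$$

Estimate $Dx^J(k)$ by least squares from the first coordinate of each local estimate:

$$
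\eta_S=\Big(\sum_{t=0}^{T-1}\phi_t'\phi_t\Big)^{-1}\sum_{t=0}^{T-1}\phi_t'\,[\xi_S(k-t)]_1 . \tag{4}
$$

Then fuse, round, and predict until the next update:

$$
\hat x^J(k+t)=J^tD^{-1}\mathcal R_\Delta\big(\Phi(\eta)\big),\qquad \Delta=T^{r-1/2},\qquad 0\le t<T. \tag{5}
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $K_0,K$, depending only on the system and $p$, with the following property. For every nondecreasing $(M_k)$ with $M_0\ge K$, the estimator has worst-case error $(M_k)$ for each value of $U$, and*

$$
\mathbb P(\tau<\infty)\le K\Big(M_0^{-1}+\sum_{k\ge0}M_k^{-\kappa}\Big). \tag{6}
$$

*If $M_k\equiv M$, then $\mathbb P(\tau\le N)\le KNM^{-\kappa}$ for all $N\ge1$. If in addition the rounding is omitted, the worst-case error remains at most $M$, and*

$$
\sup_k\ \mathbb E\sup_{a\in\mathcal A_p}\|q_k(a)\|^2\le KM^{-\alpha}.
$$

The proof is in Appendix A. The exponent $\kappa$ arises as follows. An error budget $M$ permits one update every $T\asymp M^\alpha$ steps. Averaging over $T$ steps shrinks the attacker's interval to length about $T^{-1/2}$. A grid of mesh about $M$ therefore cuts it at rate $T^{-3/2}M^{-1}\asymp M^{-\kappa}$ per step.

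### 3.2 Fundamental Limits

Let $\sigma^2$ be the smallest eigenvalue of $R$. For $k\ge1$, write

$$
v(k)=\bar v(k)+\sigma\nu(k),\qquad \nu(k)\sim\mathcal N(0,I_m),\quad \bar v(k)\sim\mathcal N(0,R-\sigma^2I_m),
$$

with independent terms. Let $\tilde\nu$ be an independent copy of $\nu$. Let $\nu^i$ be $\nu$ with the whole sequence of sensor $i$ replaced by that of $\tilde\nu$.

**Definition 3 (Swap attack).** The swap attack on sensor $i$ is $a^i(0)=0$ and $a^i(k)=\sigma(\nu^i(k)-\nu(k))$ for $k\ge1$.

This attack does not depend on the estimator, and an attacker who observes $v$ can generate it causally. It is undetectable, because $(x,z+a^i)$ has the same law as $(x,z)$. When $R=\sigma^2I$, it simply replaces sensor $i$ by another sensor of the same quality.

**Theorem 2.** *Under Assumption 1, there is a constant $K$, depending only on the system, such that every estimator with constant nominal error $M\ge K$ satisfies the following.*

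*(a) For all sufficiently large $k$,*

$$
\max_i\ \mathbb E\|q_k(a^i)\|^2\ge K^{-1}M^{-\alpha}.
$$

*(b) Suppose $N\ge K\log M$ if $\rho(A)>1$, and $N\ge KM^\alpha$ if $\rho(A)=1$. Then*

$$
\max_i\ \mathbb P\big(q_k(a^i)\ne0\text{ for some }k\le N\big)\ge K^{-1}\min\{1,NM^{-\kappa}\}.
$$

The proof is in Appendix B. Both constant-error bounds of Theorem 1 are thus optimal up to constant factors. The restriction on $N$ is needed, since the zero estimate is accurate enough for a time of order $\log M$ or $M^\alpha$, respectively.

The next theorem is our main result. It is proved in Appendix C.

**Theorem 3 (Integral test).** *Let Assumptions 1 and 2 hold, and let $(M_k)$ be positive and nondecreasing.*

*(a) If $\sum_kM_k^{-\kappa}<\infty$, then for every $\delta>0$ there is a deterministic estimator with worst-case error $O(M_k)$ and $\mathbb P(\tau=\infty)\ge1-\delta$. The constant in $O(M_k)$ depends on $\delta$ and on the sequence.*

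*(b) If $\sum_kM_k^{-\kappa}=\infty$, then every estimator with nominal error $O(M_k)$ satisfies*

$$
\mathbb P\big(\text{for some }i,\ \ q_k(a^i)\neq0\text{ for infinitely many }k\big)=1 .
$$

In particular, bounded error and permanent invariance are incompatible, however many redundant sensors are installed. Feedback does not change the threshold.

**Corollary 1.** *In the setting of Theorem 3, let $(A,B)$ be stabilizable, and consider causal output feedback controllers.*

*If $\sum_kM_k^{-\kappa}<\infty$, then for every $\delta>0$ some controller achieves $\mathbb E\sup_a\|x(k)\|^2=O(M_k^2)$ and, with probability at least $1-\delta$, produces the same state and input trajectories under all $a\in\mathcal A_p$.*

*If the series diverges and a controller achieves $\|x(k)\|_{L^2}=O(M_k)$ without attack, then almost surely some swap attack changes the state at infinitely many times.*

*Proof.* Write $x=x^0+x^u$, where $x^u(k)=\sum_{t<k}A^{k-1-t}Bu(t)$. Then $y^0=y-Cx^u$ is the output of the uncontrolled plant under the same attack. For a given controller, $y(0:k)$ and $y^0(0:k)$ determine each other recursively.

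In the convergent case, take $g$ from Theorem 3(a) and set $u(k)=F(g_k(y^0)+x^u(k))$, with $A+BF$ Schur stable. Then

$$
x(k+1)=(A+BF)x(k)+BF\big(g_k(y^0)-x^0(k)\big)+w(k).
$$

Since $M_k$ is nondecreasing, this gives the state bound. On $\{\tau=\infty\}$, induction shows that $u$ and $x$ do not depend on the attack.

In the divergent case, $g_k(y^0)=-x^u(k)$ is an estimator of $x^0(k)$ with error $-x(k)$. Its difference $q_k(a)$ is the change in $x(k)$ caused by $a$. Apply Theorem 3(b). ∎

## 4 Illustrative Example

Take the scalar plant $x(k+1)=2x(k)+w(k)$ with $Q>0$, three sensors $z_i=x+v_i$, $R=\sigma^2I$ and $p=1$. The raw measurements can serve as local estimates, so (3) rounds their median. The expected range of three standard normal variables is $3/\sqrt\pi$. Hence

$$
\mathbb P(\tau<\infty)\le\frac{3\sigma}{\sqrt\pi}\sum_{k\ge0}\frac1{\Delta_k},
$$

and the worst-case error is at most $\Delta_k+\sqrt3\,\sigma$. The choice $\Delta_k=4.5\,\sigma(k+1)^{3/2}/\delta$ gives permanent invariance with probability at least $1-\delta$. Ignoring the sensors also gives invariance, but with error of order $2^k$.

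The table applies Theorem 3 to plants satisfying Assumptions 1 and 2.

| Dynamics | Error if sensors are ignored | $\kappa$ | Error compatible with permanent invariance |
|---|---|---|---|
| Random walk or undamped oscillator | $k^{1/2}$ | $4$ | $k^{1/4}(\log k)^b$ iff $b>1/4$ |
| Double integrator | $k^{3/2}$ | $2$ | $k^{1/2}(\log k)^b$ iff $b>1/2$ |
| Triple integrator | $k^{5/2}$ | $8/5$ | $k^{5/8}(\log k)^b$ iff $b>5/8$ |
| Inverted pendulum of [1], $\rho(A)\approx1.057$ | $\rho(A)^k$ | $1$ | $k(\log k)^b$ iff $b>1$ |

## 5 Conclusion

Under Assumptions 1 and 2, a sparse attacker can be denied all influence with high probability, provided the estimation error is allowed to grow. The admissible nondecreasing growth rates are exactly those with $\sum_kM_k^{-\kappa}<\infty$. At constant error, we found the optimal orders of the mean square influence and of the probability of influence. We have not optimized the constants or their dependence on $m$ and $p$. For derogatory unstable dynamics, our estimator enumerates sensor subsets.

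## Appendix A: Proof of Theorem 1

For a real coordinate being fused, call the interval in Lemma 2 its *clean interval*. It depends on neither the attack nor $U$. The estimator uses the data only through the rounded values. Hence $\tau>N$ whenever the rounding is constant on every clean interval up to time $N$. The stable block has bounded second moment and contributes $O(1)$ to the error.

**Case $\rho(A)>1$.** By Lemma 1, the endpoints of each clean interval are within $O(1)$ of the true coordinate in $L^2$. The worst-case error is therefore $\lesssim1+\Delta_k$, which is at most $M_k$ for large $K_0$ and $K$. At time $k$, the rounding is nonconstant on some clean interval with probability $\lesssim1/\Delta_k$. A union bound gives both probability estimates. Without rounding, $\sup_a\|q_k(a)\|$ is at most a constant times the total length of the clean intervals, which is $O(1)$ in $L^2$.

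**Case $\rho(A)=1$.** Consider one update, at time $k$ with window $T\le k$. We have

$$
\phi_t=\lambda^{-t}\Big(\tbinom{-t}{l}T^{-l}\Big)_{l=0}^{d-1}.
$$

These rows are uniformly bounded for $0\le t<T$. As $T\to\infty$, the matrix $T^{-1}\sum_t\phi_t'\phi_t$ converges to the Gram matrix of the functions $(-s)^l/l!$ on $[0,1]$, which is positive definite. So for $T$ above a fixed constant, as ensured by $M_0\ge K$, equation (4) reads

$$
\eta_S=\sum_{t<T}\ell_t[\xi_S(k-t)]_1,\qquad\|\ell_t\|\lesssim T^{-1},\qquad\sum_{t<T}\ell_t\phi_t=I .
$$

Put $\bar\eta=\sum_t\ell_t[x^J(k-t)]_1$, which does not depend on $S$. Lemma 1 gives

$$
\|\eta_S^o-\bar\eta\|_{L^2}^2\lesssim T^{-2}\sum_{t,l<T}\vartheta^{|t-l|}\lesssim T^{-1}. \tag{7}
$$

Next,

$$
x^J(k-t)=J^{-t}x^J(k)-\sum_{l=1}^tJ^{-l}w^J(k-t+l-1).
$$

Since $\|J^{\pm l}\|\lesssim l^{r-1}$ for $l\ge1$, the last sum has $L^2$ norm $\lesssim T^{r-1/2}$. Thus

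$$
\|\bar\eta-Dx^J(k)\|_{L^2}\lesssim T^{r-1/2}. \tag{8}
$$

For $0\le t<T$, all entries of $J^tD^{-1}$ have modulus at most one, and $\|x^J(k+t)-J^tx^J(k)\|_{L^2}\lesssim T^{r-1/2}$. Together with Lemma 2, (7) and (8), this shows that the worst-case error of (5) is $\lesssim T^{r-1/2}\le M_k/K_0$. Before time $k_0$, the error is $\lesssim k_0^{r-1/2}\le M_0/K_0$. A large $K_0$ gives the required error bound.

By (7), each clean interval has length $\lesssim T^{-1/2}$ in $L^2$. This proves the claim without rounding, since $T\asymp M^\alpha$. With rounding, update $j$ cuts a clean interval with probability $\lesssim T_j^{-1/2}/T_j^{r-1/2}=T_j^{-r}$. For constant $M$ there are at most $N/T$ updates by time $N$, so

$$
\mathbb P(\tau\le N)\lesssim NT^{-r-1}\asymp NM^{-\kappa}.
$$

For (6), let $\tilde T(k)=\min\{T(k),k\}$, which is nondecreasing. If $T_{j+1}\le2T_j$, then

$$
T_j^{-r}\le2^{r+1}\sum_{k_j\le k<k_{j+1}}\tilde T(k)^{-r-1}.
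$$

Along the remaining indices $T_j$ at least doubles, so they contribute at most $2T_0^{-r}$ in total. Since $T_0=k_0$,

$$
\sum_jT_j^{-r}\lesssim k_0^{-r}+\sum_{k\ge k_0}\big(k^{-r-1}+T(k)^{-r-1}\big)\lesssim M_0^{-\alpha r}+\sum_kM_k^{-\kappa}.
$$

As $\alpha r\ge1$, this proves (6). ∎

## Appendix B: Proof of Theorem 2

We use a slightly larger model, so that the clock can be restarted in Appendix C. Write $w(t)=Q^{1/2}\bar w(t)$ with $\bar w(t)$ standard normal. Let $\omega$ be a random element that determines $x(0)$ and is independent of $(\bar w(t))_{t\ge0}$ and $(\bar v(t),\nu(t),\tilde\nu(t))_{t\ge1}$. For $k\ge1$, the unattacked estimate is $g_k=g_k(\omega,z(1:k))$.

In the original problem, $\omega$ consists of $x(0)$, $v(0)$ and the seed. Lemmas 3–6 hold for any law of $\omega$, with constants independent of that law.

Put $\theta=(\omega,\bar w,\bar v)$. Given $\theta$, the history $O_k=(g_1,\dots,g_k)$ is a function $O_k(\nu)$, and conditional probabilities are integrals over $\nu$. Define

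$$
\psi_0=1,\qquad\psi_k=\max_o\mathbb P(O_k=o\mid\theta),\qquad\beta_N=\mathbb P(\psi_N<3/4).
$$

The sequence $\psi_k$ is nonincreasing.

**Lemma 3.** $\displaystyle\beta_N\le4\sum_{i=1}^m\mathbb P\big(O_N(\nu)\ne O_N(\nu^i)\big)$.

*Proof.* Pass from $\nu$ to $\tilde\nu$ by replacing one sensor at a time. The pair at step $i$ has the law of $(\nu,\nu^i)$. So the sum is at least $\mathbb P(O_N(\nu)\ne O_N(\tilde\nu))$. Given $\theta$, these two histories are independent and identically distributed, and they agree with probability at most $\psi_N$. The sum is therefore at least $\mathbb E(1-\psi_N)\ge\beta_N/4$. ∎

A *direction* is a deterministic trajectory

$$
h(0)=0,\qquad h(t+1)=Ah(t)+Q^{1/2}f(t),\qquad\sum_t\|f(t)\|^2=1,
$$

with $f$ finitely supported. Write $h_k=\|h(k)\|$ and $\Gamma_k=(\sum_{t\le k}h_t^2)^{1/2}$.

The variable $s=\sum_tf(t)'\bar w(t)$ is standard normal and independent of $\theta^\perp=(\omega,\bar w-sf,\bar v)$. We identify $\theta$ with $(\theta^\perp,s)$. Then $x(t)=x^\perp(t)+sh(t)$, where $x^\perp$ depends only on $\theta^\perp$.

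**Lemma 4.** *(a) If $\rho(A)>1$, there is a direction such that, for $k\ge1$,*

$$
h_k\gtrsim\rho(A)^k,\qquad\Gamma_k\lesssim h_k,\qquad\sum_{t\ge k}h_t^{-1}\lesssim h_k^{-1}.
$$

*(b) If $\rho(A)=1$, then for all $l\ge0$ and $T\ge1$ there is a direction that vanishes up to time $l$ and has $h_{l+T}\asymp T^{r-1/2}$ and $\Gamma_{l+T}\lesssim T^r$.*

*Proof.* Let $b_1,\dots,b_n$ be the columns of $Q^{1/2}$. By stabilizability, the span of the vectors $A^lb_i$, $l<n$, contains every unstable generalized eigenspace. Hence

$$
\max_i\|A^tb_i\|\asymp\|A^t\|\asymp(1+t)^{j}\rho(A)^t
$$

for some integer $j\ge0$, with $j=r-1$ if $\rho(A)=1$. By the Jordan form, each sequence $\|A^tb_i\|$ is eventually zero or is comparable to a power of $1+t$ times an exponential. So a single column $b$ attains the displayed order. For (a), take $h(k)=A^{k-1}b$ for $k\ge1$.

For (b), the Gramian $W_T=\sum_{t<T}A^tQ(A')^t$ has trace, and hence norm, of order $T^{2r-1}$. Choose $f$ supported on $[l,l+T)$ with $h_{l+T}^2=\|W_T\|$. For $t\le T$ we have $h_{l+t}^2\le\|W_t\|\le\|W_T\|$, so $\Gamma_{l+T}^2\le T\|W_T\|$. ∎

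The next lemma adapts the continuity argument for the coin problem in [11]. Say that $\theta$ is *accurate at time $k$* if

$$
\mathbb P\big(\|g_k-x(k)\|\le10M_k\mid\theta\big)\ge1/2 .
$$

**Lemma 5.** *Fix a direction and $\theta^\perp$. Suppose that $s_1<s_2$ are both accurate at time $k$, that both have $\psi_k\ge3/4$, and that $(s_2-s_1)h_k>20M_k$. Then $(s_1,s_2)$ contains an open interval of length $c_0/\Gamma_k$ on which $\psi_k<3/4$, where $c_0=\sigma/(1+\|C\|)$.*

*Proof.* Given $\theta$, the data $z(1:k)$ are Gaussian with covariance $\sigma^2I$ and mean $Cx^\perp+\bar v+sCh$. By Pinsker's inequality, their law is Lipschitz in $s$ in total variation, with constant $\Gamma_k/(2c_0)$. The same Lipschitz bound holds for each $\mathbb P(O_k=o\mid\theta)$, and therefore for $\psi_k$.

Suppose $\psi_k>1/2$ throughout $[s_1,s_2]$. Then the most likely history is unique and locally constant in $s$, hence constant. Since $3/4+1/2>1$, its last entry is within $10M_k$ of $x(k)$ at both endpoints. This contradicts $(s_2-s_1)h_k>20M_k$.

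So $\psi_k\le1/2$ at some point of $(s_1,s_2)$. At distance less than $c_0/(2\Gamma_k)$ from that point we have $\psi_k<3/4$, and this interval contains neither endpoint. ∎

We now add these losses over time without counting any loss twice. For $\rho(A)>1$, we do so by counting gaps, as one does for the measure of a Cantor set.

**Lemma 6.** *Suppose the nominal error is at most $M_k>0$ for $1\le k\le N$, and $\beta_N\le1/8$.*

*(a) If $\rho(A)>1$ and $h$ is the direction of Lemma 4(a), then*

$$
\sum_{1\le k\le N:\ h_k\ge40M_k}M_k^{-1}\lesssim\beta_N .
$$

*(b) If $\rho(A)=1$, there is a constant $K_1$, depending only on the system, with the following property. Whenever $0=k_0<k_1<\dots<k_L\le N$ and $T_j=k_j-k_{j-1}\ge(K_1M_{k_j})^\alpha$ for all $j$,*

$$
\sum_{j=1}^LT_j^{-r}\lesssim\beta_N .
$$

*Proof.* For a given direction and $\theta^\perp$, let

$$
X_k=\{s\in[-1,1]:\ \psi_N\ge3/4\text{ and }\theta\text{ is accurate at time }k\}.
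$$

By Chebyshev's and Markov's inequalities, $\theta$ is inaccurate with probability at most $1/50$. Thus $\mathbb P(s\in X_k)\ge0.68-1/8-1/50>1/2$. On $[-1,1]$, the normal density lies between $1/5$ and $1/2$. It follows that

$$
\mathbb E|X_k|\ge1,\qquad|X_k|\le2. \tag{9}
$$

(a) Fix $\theta^\perp$. Call a component of the open set $\{s:\psi_N<3/4\}$ a *gap* if it lies in $[-1,1]$. Choose $c_1>0$ with $c_1/h_k\le c_0/\Gamma_k$ for all $k\ge1$. Let $n_k$ be the number of gaps of length at least $c_1/h_k$.

Deleting these gaps cuts $[-1,1]$ into $n_k+1$ pieces. Two points of $X_k$ in the same piece are at most $20M_k/h_k$ apart. Otherwise Lemma 5 and $\psi_N\le\psi_k$ would give another such gap between them. Hence $|X_k|\le20(n_k+1)M_k/h_k$. When $h_k\ge40M_k$, this gives

$$
\frac{|X_k|-1/2}{20M_k}\le\frac{n_k}{h_k}.
$$

A gap of length $\ell$ is counted in $n_k$ only if $h_k^{-1}\le\ell/c_1$. By Lemma 4(a), applied at the first such $k$, its contribution to $\sum_kn_k/h_k$ is $\lesssim\ell$. Therefore

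$$
\sum_{1\le k\le N:\ h_k\ge40M_k}\frac{|X_k|-1/2}{20M_k}\lesssim\big|\{s\in[-1,1]:\psi_N<3/4\}\big| .
$$

The right side has expectation at most $5\beta_N$. Taking expectations and using (9) proves (a).

(b) Fix $j$, and use the direction of Lemma 4(b) with $l=k_{j-1}$ and $T=T_j$. For a large constant $K_1$, we have $h_{k_j}\ge40M_{k_j}$.

By (9), $|X_{k_j}|>1/2$ with probability at least $1/3$. For such $\theta^\perp$, two points of $X_{k_j}$ are more than $1/2$ apart. Lemma 5 then gives an interval in $[-1,1]$, of length $\gtrsim T_j^{-r}$, on which $\psi_{k_j}<3/4$.

Since $h$ vanishes up to time $k_{j-1}$, the value $\psi_{k_{j-1}}$ does not depend on $s$. It is at least $3/4$, because $X_{k_j}$ is nonempty. Consequently,

$$
\mathbb P\big(\psi_{k_{j-1}}\ge3/4>\psi_{k_j}\big)\gtrsim T_j^{-r}.
$$

These events are disjoint, and each is contained in $\{\psi_N<3/4\}$. ∎

**Proof of Theorem 2(b).** By Lemma 3, it suffices to show $\beta_N\gtrsim\min\{1,NM^{-\kappa}\}$. We may assume $\beta_N\le1/8$.

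If $\rho(A)>1$ and $K$ is large, then $h_k\ge40M$ for all $k\ge N/2$. Lemma 6(a) gives $\beta_N\gtrsim N/M$.

If $\rho(A)=1$, let $T=\lceil(K_1M)^\alpha\rceil$, which is at most $N$ for large $K$. Lemma 6(b), with $\lfloor N/T\rfloor$ blocks of length $T$, gives $\beta_N\gtrsim NT^{-r-1}\asymp NM^{-\kappa}$. ∎

**Proof of Theorem 2(a).** For all large $k$, Lemma 4 provides a direction with $h_k\ge2M$ and $h_k^2/\Gamma_k^2\gtrsim M^{-\alpha}$. When $\rho(A)=1$, take $T$ to be a large constant times $M^\alpha$, rounded up, and $l=k-T$.

We use a Cramér–Rao argument. Put

$$
\chi=\sigma^{-1}\sum_{t=1}^k(Ch(t))'\nu(t).
$$

The centered variable $s-\chi$ is jointly Gaussian with, and uncorrelated with, the vectors $sCh(t)+\sigma\nu(t)$ for $1\le t\le k$. This whole collection is independent of $\theta^\perp$. So $s-\chi$ is independent of $g_k$, and $\mathbb E[sg_k]=\mathbb E[\chi g_k]$.

Also $\mathbb E[sx(k)]=h(k)$ and $\mathbb E[\chi\mid\theta]=0$. The Cauchy–Schwarz inequality gives

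$$
\frac{h_k}2\le h_k-M\le\|\mathbb E[\chi g_k]\|\le\frac{\|C\|\,\Gamma_k}{\sigma}\,\big\|g_k-\mathbb E[g_k\mid\theta]\big\|_{L^2}.
$$

The Efron–Stein inequality [15, Theorem 3.1] bounds the variance of a square-integrable function of independent inputs by half the sum of the mean square changes caused by resampling each input. Apply it to each coordinate of $g_k$, given $\theta$, with the $m$ sensor sequences of $\nu$ as inputs. We obtain

$$
\frac12\sum_i\mathbb E\|q_k(a^i)\|^2\ge\big\|g_k-\mathbb E[g_k\mid\theta]\big\|_{L^2}^2\gtrsim\frac{h_k^2}{\Gamma_k^2}\gtrsim M^{-\alpha}.\qquad∎
$$

## Appendix C: Proof of Theorem 3

**Proof of (a).** Apply Theorem 1 to $(LM_k)$, with $L$ so large that $LM_0\ge K$ and the right side of (6) is at most $\delta$. By averaging, some fixed value of $U$ has $\mathbb P(\tau<\infty\mid U)\le\delta$. The error bound holds for that value. ∎

Part (b) needs one more lemma.

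**Lemma 7.** *In the model of Appendix B, suppose the nominal error bound $(M_k)$ is positive and nondecreasing, with $\sum_kM_k^{-\kappa}=\infty$. Then $\beta_N>1/8$ for some $N$.*

*Proof.* Suppose $\beta_N\le1/8$ for all $N$.

Let $\rho(A)>1$. The terms omitted from the sum in Lemma 6(a) satisfy $M_k^{-1}<40/h_k$, so they are summable. The remaining terms have bounded sum by that lemma. This contradicts divergence.

Let $\rho(A)=1$, and put $T(k)=\lceil(K_1M_k)^\alpha\rceil$, so that $\sum_kT(k)^{-r-1}=\infty$. Set $k_0=0$ and $T_0=1$. Let $k_j$ be the least $k$ with $k-k_{j-1}\ge T(k)$, if one exists, and put $T_j=k_j-k_{j-1}$. Minimality of $k_j$ and monotonicity of $T(\cdot)$ give $T_j=T(k_j)$. They also give

$$
T(k)\ge\max\{T_{j-1},\,k-k_{j-1}\}\qquad\text{for }k_{j-1}<k\le k_j .
$$

If $k_j$ does not exist, this inequality holds for all $k>k_{j-1}$. In either case, the sum of $T(k)^{-r-1}$ over this range is at most

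$$
\sum_{t\ge1}\max\{T_{j-1},t\}^{-r-1}\le2T_{j-1}^{-r}.
$$

Hence every $k_j$ exists and $\sum_jT_j^{-r}=\infty$. This contradicts Lemma 6(b). ∎

**Proof of (b).** Absorb the constant in $O(M_k)$ into $M_k$. If the claim fails, then for some $l_0$ the event

$$
\Omega=\{q_k(a^i)=0\text{ for all }i\text{ and all }k\ge l_0\}
$$

has positive probability.

Let $\mathcal F_l$ be generated by the seed, $x(0)$, $v(0)$, $\bar w(0:l-1)$, and $\bar v,\nu,\tilde\nu$ up to time $l$. By Lévy's zero–one law, $\mathbb P(\Omega\mid\mathcal F_l)$ converges almost surely to the indicator of $\Omega$. So there are $l\ge l_0$ and $H\in\mathcal F_l$ with

$$
\mathbb P(H)>0,\qquad\mathbb P(\Omega\mid H)\ge1-\frac1{64m}.
$$

Condition on $H$, move the time origin to $l$, and let $\omega$ collect the variables that generate $\mathcal F_l$. The later noises keep their laws and are independent of $\omega$. We are therefore in the model of Appendix B, with nominal error $M_{l+k}/\sqrt{\mathbb P(H)}$. The corresponding series still diverges.

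Let $O_N^i$ be the next $N$ estimates under $a^i$. They may be affected by the attack before time $l$, but that part of the attack is recorded in $\omega$. Thus $O_N^i$ is a function of $\theta$ and $\nu^i$, and

$$
\mathbb P\big(O_N(\nu)\neq O_N^i\big)\le\frac1{64m}.
$$

Let $\hat\nu^i$ be $\nu$ with the sequence of sensor $i$ replaced by a third independent copy. The triples $(\theta,\nu,\nu^i)$ and $(\theta,\hat\nu^i,\nu^i)$ have the same law. So $O_N(\hat\nu^i)$ also differs from $O_N^i$ with probability at most $1/(64m)$. Therefore

$$
\mathbb P\big(O_N(\nu)\ne O_N(\hat\nu^i)\big)\le\frac1{32m}.
$$

Lemma 3 now gives $\beta_N\le1/8$ for every $N$, which contradicts Lemma 7. ∎
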